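# A Short Proof of the Under-Fitting Bound for Learning the Structure of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian Network (BN) is learned by maximizing a penalized likelihood, a graph that cannot represent the true distribution may still outscore the correct one. The main theorem of Zuk, Margel and Domany (2006) gives an explicit exponential rate for the decay of this error. We obtain a better rate, valid at every sample size, from one application of Markov's inequality and two elementary lemmas. Their bound follows, with its stated constants, for every graph that omits an adjacency of the true network, which is the case their argument treats. For the remaining graphs we show by a four-variable example that the published statement is false, and we prove it with a corrected information parameter.

## 1 Introduction

A Bayesian Network (BN) describes a joint distribution by a directed acyclic graph and a conditional probability table for each node. The graph is often chosen by scoring candidates on $N$ independent samples, and one would like to know how often a wrong candidate wins. Friedman and Yakhini (1996) studied the Minimum Description Length (MDL) score, and bounded the number of samples needed to approximate the true *distribution*. Haughton (1989) showed, for exponential families, that a *model* not containing the true distribution is selected with exponentially small probability. Zuk et al. (2006) made the rate explicit for BNs. Their main result, Theorem 2, states in the notation of section 2 that if $G$ is not an I-map for the true distribution $P$, then

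$$\limsup_{N\to\infty}\frac1N\log P^{(N)}\big(S_N(G^*)<S_N(G)\big)\le \max\Big(-\frac{\gamma^{2n}}{6},\,-\frac{IC_{B^*}^2}{48[n\log(\gamma/2)+1]^2\,4^n}\Big). \tag{1}$$

Their proof first treats an ideal sample. It then carries a concentration estimate from frequencies to the terms $p\log p$, to entropies, and to likelihood differences. Later work on a modified score (Brenner and Sontag 2013) also relies on concentration of empirical entropies.

We need neither the ideal sample nor the concentration estimates. The fitted distribution of $G$ lies in a list of polynomial length, and each member of the list is exponentially unlikely to explain the data nearly as well as $P$. This replaces the right side of eq. 1 by

$$-\min\Big(\frac{\gamma^n}{8},\,\frac{D(P\|G)}{6}\Big),$$

which has no squares and no factor $4^n$.

The ingredients are classical. Summing square roots of likelihood ratios over a list is the device of Barron and Cover (1991); see also (Brinda and Klusowski 2018). Counting empirical frequencies comes from the method of types (Cover and Thomas 1991). Comparing $G$ with $P$ itself, rather than with the fit of $G^*$, is a step of Friedman and Yakhini (1996). Our contribution is to combine these into a short proof, and to correct the statement.

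A correction is needed because **eq. 1 does not hold for every graph that is not an I-map**. The parameter $IC_{B^*}$ measures how hard it is to detect an edge, but a graph can also be wrong only in its orientations. We prove eq. 1 unchanged whenever $G$ omits an adjacency of $G^*$. We prove it for all graphs that are not I-maps once the minimum defining $IC_{B^*}$ is extended to all conditionally dependent pairs.

Section 2 contains the definitions and the two lemmas, and section 3 proves the bound. Section 4 gives the counterexample, which the proof does not use. Section 5 closes with some remarks.

## 2 Preliminaries and Definitions

Let $X_1,\dots,X_n$ be binary random variables. For a directed acyclic graph (DAG) $G$ on them, $Pa_G(j)$ is the set of parents of $X_j$, and $\mathcal M(G)$ is the set of distributions of the form

$$Q(x)=\prod_{j=1}^n Q\big(x_j\mid pa_G(j)\big).$$

This family has $|G|=\sum_j 2^{|Pa_G(j)|}$ parameters. We call $G$ an *I-map* for $Q$ if $Q\in\mathcal M(G)$. It is a *P-map* if, in addition, every conditional independence of $Q$ is implied by $G$.

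We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and set $D(P\|G)=\inf_{Q\in\mathcal M(G)}D(P\|Q)$. Logarithms are natural.

The samples $x^{(1)},\dots,x^{(N)}$ are drawn independently from the distribution $P$ of a BN $B^*=\langle G^*,\Theta^*\rangle$, where $G^*$ is a P-map for $P$. Their joint law is $P^{(N)}$. The smallest of the conditional probabilities $P(x_j\mid pa_{G^*}(j))$ is denoted $\gamma$, and is assumed positive. Thus $\gamma\le\frac12$, and $P(x)\ge\gamma^n$ for all $x$. The information content of $B^*$ is

$$IC_{B^*}=\min_{(i,j)\text{ an edge of }G^*}\ \ \min_{S\subseteq\{X_1,\dots,X_n\}\setminus\{X_i,X_j\}} I_P(X_i,X_j\mid S).$$

We denote by $IC^+_{B^*}$ the smallest *nonzero* value of $I_P(X_i,X_j\mid S)$ over all pairs $i\ne j$ and all such sets $S$.

The MDL score of a graph is

$$S_N(G)=LL_N(G)-|G|\Psi(N),\qquad LL_N(G)=\max_{Q\in\mathcal M(G)}\sum_{k=1}^N\log Q(x^{(k)}).$$

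We require only that $\Psi(N)/N\to0$. The choice $\Psi(N)=\frac12\log N$ gives the BIC score. The maximum in $LL_N(G)$ is attained by setting each parameter to the corresponding conditional frequency in the sample, with $0/0$ read as $\frac12$.

### 2.1 Relative Entropy Properties

The first lemma is a variant of the known comparison between relative entropy and Hellinger distance under a bounded likelihood ratio (Birgé and Massart 1998; see Kaji 2026 for a recent account).

**Lemma 1** *Let $P,Q$ be distributions on a finite set, with $P(x)\ge p>0$ for all $x$. Then*

$$E_P\sqrt{Q/P}\ \le\ 1-\min\Big(\frac p8,\frac{D(P\|Q)}6\Big).$$

**Proof** Put $u=\sqrt{Q/P}-1$ and $h=-E_Pu$, so that the left side is $1-h$. Since $E_P(1+u)^2=1$, we have $E_Pu^2=2h$.

If $u(x)<-\frac12$ for some $x$, then $2h\ge p/4$, and we are done.

Otherwise we use $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$. This holds because the difference vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$ for $u>-\frac12$. It gives

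$$D(P\|Q)=-2E_P\log(1+u)\le-2E_Pu+2E_Pu^2=6h.\qquad\blacksquare$$

The second lemma is the standard formula for $D(P\|G)$, which is eq. 14 of Zuk et al. (2006), written one pair at a time.

**Lemma 2** *Number the variables so that parents in $G$ precede their children. Then*

$$D(P\|G)=\sum_{\substack{i<j\\ \text{not adjacent in }G}} I_P\big(X_i,X_j\mid Pa_G(j)\cup\{X_1,\dots,X_{i-1}\}\big). \tag{2}$$

*This quantity is positive if $G$ is not an I-map for $P$.*

**Proof** For $Q\in\mathcal M(G)$,

$$D(P\|Q)=\sum_{j=1}^n\Big[-E_P\log Q\big(X_j\mid Pa_G(j)\big)-H_P(X_j\mid X_1,\dots,X_{j-1})\Big].$$

The first term in the bracket has minimum $H_P(X_j\mid Pa_G(j))$, reached when $Q$ uses the conditional probabilities of $P$. So the infimum $D(P\|G)$ is attained, and it is positive unless $P\in\mathcal M(G)$. Now add the non-parents $X_i$, $i<j$, to the conditioning set $Pa_G(j)$ in increasing order. The successive drops in the entropy of $X_j$ are the terms of eq. 2. ∎

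## 3 Learning the Correct Structure

### 3.1 A Bound for Every Sample Size

**Theorem 1** *Let $G$ be any DAG, let $N\ge1$, and set*

$$c=\min\Big(\frac{\gamma^n}8,\frac{D(P\|G)}6\Big),\qquad t=(|G^*|-|G|)\Psi(N).$$

*Then*

$$P^{(N)}\big(S_N(G^*)\le S_N(G)\big)\ \le\ (N+1)^{2|G|}\,e^{t/2}\,e^{-cN}. \tag{3}$$

**Proof** Each fitted parameter of $G$ is a ratio of two integers from $\{0,\dots,N\}$. So the maximum defining $LL_N(G)$ is always attained in a fixed set $\mathcal Q\subset\mathcal M(G)$, independent of the sample, with $|\mathcal Q|\le(N+1)^{2|G|}$. Let

$$Z=\sum_{Q\in\mathcal Q}\ \prod_{k=1}^N\sqrt{\frac{Q(x^{(k)})}{P(x^{(k)})}}.$$

By independence and lemma 1, $EZ\le|\mathcal Q|(1-c)^N\le|\mathcal Q|e^{-cN}$.

Suppose that $S_N(G^*)\le S_N(G)$. Since $P\in\mathcal M(G^*)$,

$$LL_N(G)\ \ge\ LL_N(G^*)-t\ \ge\ \sum_{k=1}^N\log P(x^{(k)})-t.$$

The term of $Z$ belonging to the fitted distribution is then at least $e^{-t/2}$, so $Z\ge e^{-t/2}$. By Markov's inequality this has probability at most $e^{t/2}EZ$. ∎

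### 3.2 Graphs which are not I-maps for $P$

It remains to compare constants.

**Corollary 1** *If $G$ is not an I-map for $P$, then*

$$\limsup_{N\to\infty}\frac1N\log P^{(N)}\big(S_N(G^*)\le S_N(G)\big)\le-\min\Big(\frac{\gamma^n}8,\frac{D(P\|G)}6\Big)<0. \tag{4}$$

*Moreover:*

*(a) Eq. 1 holds if $D(P\|G)\ge IC_{B^*}$. In particular, it holds whenever two variables adjacent in $G^*$ are not adjacent in $G$.*

*(b) In every case, eq. 1 holds with $IC^+_{B^*}$ in place of $IC_{B^*}$.*

**Proof** Eq. 4 follows from theorem 1 and lemma 2, since $t=o(N)$.

If $G$ omits an adjacency of $G^*$, the corresponding term of eq. 2 is at least $IC_{B^*}$. In every case some term is nonzero, and hence at least $IC^+_{B^*}$. Let $\delta$ be $IC_{B^*}$ in (a) and $IC^+_{B^*}$ in (b). Then $\delta\le D(P\|G)$, and $\delta\le1$ because the variables are binary.

As $G$ is not an I-map, $n\ge2$. Together with $\gamma\le\frac12$ this gives $|n\log(\gamma/2)+1|\ge1$. Therefore

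$$\frac{\gamma^n}8\ge\frac{\gamma^{2n}}6,\qquad \frac{D(P\|G)}6\ge\frac\delta6\ge\frac{\delta^2}{48[n\log(\gamma/2)+1]^2\,4^n}.\qquad\blacksquare$$

The corollary also holds with logarithms to base 2. Eq. 4 is then divided by $\ln2<1$, and the last comparison is unchanged.

## 4 A Four-Variable Counterexample

The proof of Lemma 4 in (Zuk et al. 2006) takes an edge of $G^*$ that is not an edge of $G$, and treats its endpoints as non-adjacent in $G$. This overlooks edges that are present but reversed. We show that the gap cannot be closed: no negative bound that is continuous in $\gamma$ and $IC_{B^*}$ covers all graphs that are not I-maps, even for $n=4$. The example reflects the distinction between adjacency-faithfulness and orientation-faithfulness (Ramsey et al. 2006).

We use one outside result. For any DAG on binary variables, the parameter values for which it is not a P-map form a set of Lebesgue measure zero (Meek 1995, Theorem 7).

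**Proposition 1** *There are four-node DAGs $G^*,G$ with the same adjacencies and $|G|=|G^*|$, and BNs $B_m=\langle G^*,\Theta_m\rangle$ with distributions $P_m$, such that:*

*(i) $G^*$ is a P-map for $P_m$, and $G$ is not an I-map for $P_m$;*

*(ii) $\gamma(B_m)$ and $IC_{B_m}$ converge to positive limits;*

*(iii) $\displaystyle\lim_{m\to\infty}\ \liminf_{N\to\infty}\frac1N\log P_m^{(N)}\big(S_N(G^*)<S_N(G)\big)=0$.*

*Hence eq. 1 fails for all large $m$.*

**Proof** Let $G^*$ consist of the four edges from $\{X_1,X_2\}$ to $\{X_3,X_4\}$, and let $G$ be its reversal. Both have dimension 10. Code the values as $\pm1$ and, borrowing the sign pattern of Clauser et al. (1969), put

$$R(x)=\tfrac1{16}\Big[1+\tfrac14(x_1x_3+x_2x_3+x_1x_4-x_2x_4)\Big]. \tag{5}$$

Since $(x_1+x_2)(x_1-x_2)=(x_3+x_4)(x_3-x_4)=0$,

$$\begin{aligned}16R(x)&=\big[1+\tfrac14x_3(x_1+x_2)\big]\big[1+\tfrac14x_4(x_1-x_2)\big]\\&=\big[1+\tfrac14x_1(x_3+x_4)\big]\big[1+\tfrac14x_2(x_3-x_4)\big].\end{aligned}$$

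So $R$ lies in both $\mathcal M(G^*)$ and $\mathcal M(G)$, with all parameters in $\{\frac14,\frac12,\frac34\}$. By Meek's theorem there are strictly positive distributions $P_m\to R$ with P-map $G^*$, and $Q_m\to R$ with P-map $G$.

(i) Of the two graphs, only $G$ implies $X_3\perp X_4$, and only $G^*$ implies $X_1\perp X_2$. Thus $P_m\notin\mathcal M(G)$ and $Q_m\notin\mathcal M(G^*)$.

(ii) Clearly $\gamma(B_m)\to\frac14$. By continuity, it suffices to show that $I_R(X_i,X_j\mid S)>0$ for each edge $(i,j)$ and each $S$. Summing out a variable deletes the terms of eq. 5 that contain it. So, given any value of $S$, the law of $(X_i,X_j)$ is proportional to

$$a+bx_i+b'x_j+dx_ix_j,\qquad a\ge\tfrac34,\quad |b|,|b'|\le\tfrac14,\quad |d|=\tfrac14.$$

This $2\times2$ table has determinant $4(ad-bb')\ne0$, so it is not a product.

(iii) Fix $m$. Let $p_N$ and $q_N$ be the probabilities of the event $S_N(G^*)<S_N(G)$ under $P_m^{(N)}$ and $Q_m^{(N)}$. Eq. 4, applied to $Q_m$ with the two graphs exchanged, gives $q_N\to1$. The data processing inequality for the indicator of this event gives

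$$N\,D(Q_m\|P_m)\ \ge\ q_N\log\frac{q_N}{p_N}+(1-q_N)\log\frac{1-q_N}{1-p_N}\ \ge\ -q_N\log p_N-\log2.$$

Hence $0\ge\liminf_N\frac1N\log p_N\ge-D(Q_m\|P_m)$. The last quantity tends to zero as $m\to\infty$, because both sequences converge to the strictly positive $R$.

By (iii) the left side of eq. 1 tends to zero, while by (ii) its right side tends to a negative number. ∎

## 5 Discussion

The under-fitting bound rests on two facts: a graph has only polynomially many possible fits, and each has Hellinger affinity at most $1-c$ with the true distribution. The argument gives a sample size directly. For the BIC score, eq. 3 shows that the error probability is at most $\eta$ as soon as

$$cN\ \ge\ \big(2|G|+\tfrac14|G^*|\big)\log(N+1)+\log(1/\eta).$$

Edge strength controls the risk of losing an adjacency. By proposition 1, it does not control the risk of a wrong orientation. For that one needs a quantity such as $D(P\|G)$ or $IC^+_{B^*}$, the latter being an analogue of the strong-faithfulness parameter of Zhang and Spirtes (2003).

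We have not revisited the lower bound and the over-fitting estimate of Zuk et al. (2006), which they deduce from earlier large and moderate deviation theorems. Nor have we tried to optimize the term $\gamma^n$, which enters only through the first case of lemma 1.
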